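# An Exact Cooling Condition for Annealing Neural Networks with Nonsymmetric Jacobians and Bounded Net Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The deterministic annealing neural network of Wang (1994) is analyzed for activation functions whose Jacobian is positive definite but not necessarily symmetric. The temperature is positive and nonincreasing with limit zero, and the net inputs are assumed bounded. The state is proved to approach the optimal set of every continuously differentiable convex program if and only if the temperature has an infinite integral. Sufficiency extends to bounded, uniformly positive definite gains that vary arbitrarily in time. It also extends to nonconvex objectives whose stationary values contain no interval, with stationary points in place of optimal ones. For a convex objective, a penalty with quadratic growth, and a temperature $\beta(1+t)^{-\gamma}$ with $1/2<\gamma\le1$, the trajectory has finite length and converges to one optimal solution. Conditions that keep the net inputs bounded are given, and three examples show the role of the hypotheses.*

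**Keywords**—Recurrent neural network, Convex programming, Deterministic annealing, Convergence analysis, Self-contracted curves.

## 1. INTRODUCTION

A convex program can be solved by a dynamical system that reduces constraint violation while giving the objective a vanishing weight. In the neural network of Wang (1994), this weight is a temperature $T(t)$, and the gradient reaches the state through the Jacobian of an activation function. Wang's Theorem 3 asserts that the steady state is optimal if the Jacobian is nonzero and positive semidefinite and $T$ decreases to zero above a state-dependent threshold. The Jacobian need not be symmetric. The proof presupposes that the trajectory visits an optimal solution, and the statement itself needs repair (Example 1).

Later work has clarified the case of the identity activation. Cabot (2004) showed that $\int_0^\infty T=\infty$ drives the distance to the optimal set to zero in finite dimension, and Solodov (2007) proved a discrete counterpart. Attouch and Czarnecki (2010), Attouch, Cabot, and Czarnecki (2018), and Boţ et al. (2025) obtained convergence to a single solution under an additional summability condition. For quadratic growth and power schedules, that condition gives the range $1/2<\gamma\le1$. A symmetric Jacobian leads to mirror descent and Bregman distances (Alvarez, Bolte, & Brahic, 2004; Amini & Yousefian, 2019). Variable metrics can be handled under summability conditions on their changes (Combettes & Vũ, 2013).

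These arguments rely on an almost decreasing distance to a solution, which a nonsymmetric or freely varying gain does not supply. The value-based analysis of Giang-Tran, Ho-Nguyen, and Lee (2023), for conditional gradients, avoids distances but requires a regular schedule with $kT_k\to\infty$. Oblique descent of a fixed function can be controlled by a Łojasiewicz inequality (Absil, Mahony, & Andrews, 2005), but smooth convex functions need not satisfy one (Bolte et al., 2010).

This paper proves that, for positive definite Jacobians and bounded net inputs, the exact condition on a nonincreasing, vanishing temperature is $\int_0^\infty T=\infty$. No symmetry, constraint qualification, growth condition, or bound on the cooling rate is required. To my knowledge, this has not been shown before for nonsymmetric or freely varying gains. The main tool is a geometric inequality for curves. Its proof builds on the mean-width method of Manselli and Pucci (1991) and Daniilidis et al. (2015). Induction on dimension was used for self-contracted curves by Stepanov and Teplitskaya (2017).

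Section 2 states the problem, and Sections 3 and 4 describe the dynamics and their realizations. Section 5 treats stability, feasibility, and optimality, with Theorem 3 as the main result. Section 6 gives design rules, Section 7 gives examples, and Section 8 concludes. The geometric inequality is proved in the Appendix.

## 2. PROBLEM REFORMULATION

The program is written as

$$\text{minimize } f(v)\quad\text{subject to } p(v)=0. \tag{1}$$

Throughout, $f,p:\mathbf R^N\to\mathbf R$ are continuously differentiable, $p$ is convex and nonnegative, and $\hat V=\{v:p(v)=0\}$ is nonempty. Convexity of $f$ is assumed only where stated. For smooth convex constraints $g_i\le0$ and affine constraints $h=0$, Wang's penalty is

$$p(v)=\tfrac12\sum_i\max\{g_i(v),0\}^2+\tfrac12|h(v)|^2. \tag{2}$$

Let $S$ be the optimal set, and let

$$\Sigma=\{x\in\hat V:\nabla f(x)^\top(z-x)\ge0\text{ for all }z\in\hat V\}$$

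be the closed set of stationary points. If $f$ is convex, then $\Sigma=S$. Convexity of $p$ gives

$$\nabla p(v)^\top(v-z)\ge p(v)\ge0,\qquad z\in\hat V. \tag{3}$$

## 3. NETWORK DYNAMICS

A *schedule* is a nonincreasing function $T:[0,\infty)\to(0,\infty)$ with limit zero. Jumps are allowed. The network is

$$\dot u=-G,\qquad v=F(u),\qquad G(t)=\nabla p[v(t)]+T(t)\nabla f[v(t)]. \tag{4}$$

Solutions are locally Lipschitz, and relations involving time derivatives hold almost everywhere. An activation $F$ is *admissible* if it is continuously differentiable and its Jacobian satisfies $\xi^\top J(u)\xi>0$ for all $u$ and all $\xi\ne0$.

A bounded, locally Lipschitz curve $v:[0,\infty)\to\mathbf R^N$ is a *regular trajectory* if, for some constants $0<\mu\le\lambda$,

$$G^\top\dot v\le-\mu|G|^2,\qquad|\dot v|\le\lambda|G|. \tag{5}$$

Equation (4) gives $\dot v=-J(u)G$. By compactness, the state of a network with admissible activation and bounded net input $u$ is a regular trajectory. So is every bounded solution of $\dot v=-J(t)G$ with measurable, bounded, uniformly positive definite $J(t)$.

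Adding a constant to $f$ does not affect the dynamics. If $f\ge0$ along a trajectory, Stieltjes integration by parts shows that the energy $E=p(v)+Tf(v)$ satisfies

$$E(t)-E(s)=\int_s^tG^\top\dot v+\int_s^tf(v)\,dT\le\int_s^tG^\top\dot v,\qquad s\le t. \tag{6}$$

## 4. NETWORK ARCHITECTURE

Three realizations will be shown in Section 6 to produce regular trajectories under explicit conditions.

(i) *Unsaturated neurons.* The activation is admissible and maps onto $\mathbf R^N$. An example is $F(u)=Wu$ with $W+W^\top$ positive definite.

(ii) *Logistic neurons with lateral connections.* The state is defined implicitly by

$$v_i=\frac1{1+\exp[-(u-Av)_i]}, \tag{7}$$

where $A+A^\top$ is positive semidefinite. The ordinary logistic activation has $A=0$.

(iii) *A clocked network.* The state is updated by

$$v_{k+1}=v_k-hJ_k[\nabla p(v_k)+T_k\nabla f(v_k)]. \tag{8}$$

Here $T_k>0$ is nonincreasing with limit zero, $\xi^\top J_k\xi\ge\mu_0|\xi|^2$ with $\mu_0>0$, and $\|J_k\|\le\lambda_0$. Successive matrices $J_k$ may be unrelated.

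## 5. CONVERGENCE ANALYSIS

The first lemma concerns a curve that lies almost on one side of a hyperplane through its current position. It shows that only a small part of the motion can be directed into that side.

**LEMMA 1.** *For every $N$ and $\varepsilon\in(0,1]$, there is $\eta=\eta_N(\varepsilon)\in(0,\varepsilon]$ with the following property. Let $v:I=[t_0,t_1]\to\mathbf R^N$ be Lipschitz, and let $w\ge|\dot v|$ be bounded and measurable. Put $L(s,t)=\int_s^tw$ and $L=L(t_0,t_1)$. Suppose that $n:I\to\mathbf R^N$ is measurable, $|n|\le1$, $\delta\ge0$, and, for all $s,t\in I$,*

$$n(s)^\top[v(t)-v(s)]\le\begin{cases}\eta L(s,t),&t\ge s,\\ \delta,&t<s.\end{cases} \tag{9}$$

*Then*

$$-\int_In^\top\dot v\le\varepsilon L+\delta/\eta. \tag{10}$$

The proof is in the Appendix.

Fix a regular trajectory, and let $B\ge1$ bound $|\nabla f|$ along it. Write $\dot p,\dot f$ for the derivatives of $p[v(t)],f[v(t)]$, and put

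$$\alpha=\mu/\lambda,\qquad q=|\nabla p(v)|,\qquad w=\lambda(q+BT).$$

By (5),

$$|\dot v|\le w,\qquad|\dot f|\le Bw,\qquad\dot p\le BTw-\mu|G|^2. \tag{11}$$

Unless stated otherwise, an interval $I=[t_0,t_1]$ has $L=\int_Iw$ and $\delta=\max_I\operatorname{dist}(v,\hat V)$. By (3), the second line of (9) then holds whenever $|n|\le1$ and $n$ is a nonnegative multiple of $\nabla p(v)$.

**LEMMA 2.** *For each $\varepsilon\in(0,1]$, there are $M,K_1$, depending only on $N,\alpha,B,\varepsilon$, such that the set $\Phi=\{t:q\ge MT\}$ satisfies*

$$\dot p\le-\alpha qw/16\ \text{ on }\Phi,\qquad\int_{I\cap\Phi}w\le\varepsilon L+K_1\delta\ \text{ for every }I. \tag{12}$$

*Proof.* Take $\eta=\eta_N(\varepsilon\alpha/16)$ and $M=B/\eta\ge16B/\alpha$. On $\Phi$, we have $|G|\ge q/2$ and $w\le2\lambda q$. Hence $\mu|G|^2\ge\alpha qw/8$, while $BTw\le\alpha qw/16$. The first inequality follows from (11).

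Set $n=\nabla p(v)/q$ on $\Phi$ and $n=0$ elsewhere. For $t\ge s$, convexity of $p$, monotonicity of $T$, and (11) give

$$\nabla p[v(s)]^\top[v(t)-v(s)]\le p[v(t)]-p[v(s)]\le BT(s)L(s,t).$$

Thus (9) holds. Since $-n^\top\dot v\ge\alpha w/16$ on $\Phi$, Lemma 1 gives the second inequality with $K_1=16/(\alpha\eta)$. ■

The rising-sun construction will be used twice. For a Lipschitz function $\phi$ on $I$, let $\phi^*(s)=\max_{[s,t_1]}\phi$, and call $R=\{\phi^*=\phi\}$ the *record set*. The Lipschitz function $\phi^*$ is locally constant off $R$ and has the same derivative as $\phi$ almost everywhere on $R$. Therefore

$$\int_{[s,t_1]\setminus R}\dot\phi=\phi^*(s)-\phi(s)\ge0,\qquad s\in I. \tag{13}$$

### 5.1. Asymptotic Stability

**THEOREM 1.** *A regular trajectory has finite length, and hence a steady state, in each of the following cases.*

*(a) $\int_0^\infty T<\infty$.*

*(b) The function $f$ is convex, $p(v)\ge c\operatorname{dist}(v,\hat V)^2$ along the trajectory for some $c>0$, and $T$ is continuously differentiable with*

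$$\dot T/T\to0,\qquad\int_1^\infty T(t)t^{-1/2}\,dt<\infty.$$

*Proof.* (a) Apply Lemma 2 with $\varepsilon=1/2$ on $[0,t_1]$. Off $\Phi$, we have $w\le\lambda(M+B)T$. Hence

$$L\le L/2+K_1\delta+\lambda(M+B)\int_0^\infty T.$$

The trajectory is bounded, so this bounds its length independently of $t_1$.

(b) By (3) and quadratic growth, $q^2\ge cp$. Take $M$ from Lemma 2 with $\varepsilon=1$. Whenever $p\ge M^2T^2/c$, the time belongs to $\Phi$, and

$$\dot p\le-\mu q^2/16\le-\mu cp/16.$$

Since $\dot T/T\to0$, the ratio $p/T^2$ is nonincreasing at all sufficiently late times at which it exceeds $M^2/c$. Thus $p\le K_2T^2$ throughout, for some $K_2$. The function $H=f(v)+p(v)/T$ then satisfies

$$\dot H\le-\mu|G|^2/T+K_2|\dot T|. \tag{14}$$

Let $R$ be the record set of $H$ on $I=[1,t_1]$. For $s\in R$ and $t\in[s,t_1]$, convexity and $T(t)\le T(s)$ give

$$G(s)^\top[v(t)-v(s)]\le p[v(t)]+T(s)f[v(t)]-T(s)H(s)\le T(s)[H(t)-H(s)]\le0.$$

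Set $n=G/|G|$ on $R\cap\{G\ne0\}$ and $n=0$ elsewhere. Apply Lemma 1 with $\varepsilon=\alpha/2$, with $|\dot v|$ as the weight, and with $\delta$ equal to the diameter $D$ of the trajectory. Since $-n^\top\dot v\ge\alpha|\dot v|$ on $R$,

$$\int_R|\dot v|\le\frac12\int_I|\dot v|+\frac{D}{\alpha\,\eta_N(\alpha/2)}. \tag{15}$$

By (13) and (14),

$$\mu\int_{[s,t_1]\setminus R}|G|^2/T\le K_2T(s).$$

The Cauchy–Schwarz inequality now yields

$$\int_{([s,2s]\cap I)\setminus R}|\dot v|\le\lambda\sqrt{K_2/\mu}\;T(s)\sqrt s.$$

These bounds are summable over $s=1,2,4,\ldots$ by the integral hypothesis. Together with (15), they bound $\int_I|\dot v|$ independently of $t_1$. ■

### 5.2. Solution Feasibility

**THEOREM 2.** *For every schedule and every regular trajectory, $p[v(t)]\to0$ and $\operatorname{dist}[v(t),\hat V]\to0$.*

*Proof.* Normalize $f$ to be nonnegative along the trajectory. By (5) and (6), $E$ converges and $\int_0^\infty|G|^2<\infty$. Since $Tf(v)\to0$, the penalty has a limit. If this limit were positive, (3) and boundedness would keep $q$, and hence $|G|$, away from zero at late times. This is impossible. The statement about distance follows by compactness. ■

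### 5.3. Solution Optimality

An abrupt drop in temperature may allow the objective to increase. The next lemma bounds the total increase, over any number of drops, by a multiple of the distance to feasibility.

**LEMMA 3.** *For each $\sigma>0$, there are $a,K>0$, depending only on $N,\alpha,B,\sigma$, such that*

$$f[v(t_1)]-f[v(t_0)]+\tfrac a2L\le K\delta \tag{16}$$

*on every interval $I=[t_0,t_1]$ on which $|G|\ge\sigma T$.*

*Proof.* On $I$,

$$w\le\lambda(|G|+2BT)\le\lambda(1+2B/\sigma)|G|.$$

Thus (5) gives

$$\dot f+aw\le-\dot p/T,\qquad a=\frac{\alpha\sigma^2}{\sigma+2B}.$$

Take $M,K_1,\Phi$ from Lemma 2 with $\varepsilon=a/[4(B+a)]$. Using the last inequality off $\Phi$, and $\dot f\le Bw$ on $\Phi$, we obtain

$$f[v(t_1)]-f[v(t_0)]+aL\le\frac a4L+(B+a)K_1\delta-\int_{I\setminus\Phi}\frac{\dot p}T. \tag{17}$$

To estimate the last term, put

$$P(t)=\int_{[t_0,t]\setminus\Phi}\dot p,$$

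and let $R$ be the record set of $P$ on $I$. Since $1/T$ is positive and nondecreasing, the second mean value theorem and (13) give, for some $s\in I$,

$$\int_{I\setminus R}\frac{\dot P}T=\frac1{T(t_1)}\int_{[s,t_1]\setminus R}\dot P\ge0.$$

Consequently,

$$-\int_{I\setminus\Phi}\frac{\dot p}T\le-\int_{R\setminus\Phi}\frac{\dot p}T. \tag{18}$$

Set $n=\nabla p(v)/(MT)$ on $R\setminus\Phi$ and $n=0$ elsewhere, so that $|n|\le1$. Since $\dot p\le0$ on $\Phi$, any $s\in R$ and $t\in[s,t_1]$ satisfy

$$\nabla p[v(s)]^\top[v(t)-v(s)]\le p[v(t)]-p[v(s)]\le P(t)-P(s)\le0.$$

Hence (9) holds for every $\eta>0$, and the accuracy in Lemma 1 may be chosen after $M$. With $\varepsilon'=\min\{1,a/(4M)\}$, that lemma bounds the right side of (18) by

$$\frac a4L+\frac{M\delta}{\eta_N(\varepsilon')}.$$

Substitution in (17) proves (16). ■

**THEOREM 3.** *Let $T$ be a schedule.*

*(a) If $\int_0^\infty T=\infty$ and $f$ is convex, then along every regular trajectory*

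$$\operatorname{dist}[v(t),S]\to0,\qquad f[v(t)]\to\min_{\hat V}f.$$

*(b) More generally, if $\int_0^\infty T=\infty$ and $f(\Sigma)$ has empty interior, then along every regular trajectory $f[v(t)]$ converges and $\operatorname{dist}[v(t),\Sigma]\to0$.*

*(c) Fix an admissible activation. All solutions of (4) with bounded net input approach the optimal set, for all convex programs (1), if and only if $\int_0^\infty T=\infty$.*

*Proof.* We begin with (b). Given Lemma 3, the argument follows the usual Sard-type reasoning for Lyapunov functions (cf. Benaïm, Hofbauer, & Sorin, 2005).

Let $x\in\hat V\setminus\Sigma$, and choose $z\in\hat V$ with $\nabla f(x)^\top(x-z)>0$. By (3), every $y$ and every $\vartheta>0$ satisfy

$$[\nabla p(y)+\vartheta\nabla f(y)]^\top(y-z)\ge\vartheta\nabla f(y)^\top(y-z).$$

It follows that, for some $\sigma>0$ and all $y$ near $x$,

$$|\nabla p(y)+\vartheta\nabla f(y)|\ge\sigma\vartheta\quad\text{for all }\vartheta>0. \tag{19}$$

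By a finite covering, one value of $\sigma$ works near any compact subset of $\hat V\setminus\Sigma$.

Let $\Omega$ be the set of cluster points of the trajectory. It is nonempty and compact, and Theorem 2 gives $\Omega\subset\hat V$.

Suppose that $f[v(t)]$ does not converge. The set $f(\Sigma\cap\Omega)$ is compact and has empty interior. It therefore misses some interval $[c_0,c_1]$, $c_0<c_1$, lying strictly between the lower and upper limits of $f[v(t)]$. Inequality (19) holds uniformly near $\Omega\cap f^{-1}([c_0,c_1])$. Hence $|G|\ge\sigma T$ at all sufficiently late times at which $f(v)\in[c_0,c_1]$.

There are arbitrarily late intervals on which $f(v)$ passes from $c_0$ to $c_1$ while staying in $[c_0,c_1]$. On these, Lemma 3 gives $c_1-c_0\le K\delta$. This contradicts Theorem 2, so $f[v(t)]$ converges.

Now suppose that $x\in\Omega\setminus\Sigma$. Choose $r>0$ so that (19) holds for $|y-x|\le2r$, and choose $s_k\to\infty$ with $|v(s_k)-x|\le r$. Since $w\ge\lambda T$ and $\int T=\infty$, there are $t_k>s_k$ with $L(s_k,t_k)=r$. The trajectory stays within $2r$ of $x$ on $[s_k,t_k]$. Lemma 3 gives

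$$\frac{ar}2\le f[v(s_k)]-f[v(t_k)]+K\sup_{t\ge s_k}\operatorname{dist}[v(t),\hat V].$$

The right side tends to zero, a contradiction. Thus $\Omega\subset\Sigma$, proving (b).

If $f$ is convex, then $\Sigma=S$ and $f(\Sigma)$ has at most one element. This gives (a), and with it sufficiency in (c). Necessity is proved in Example 1. ■

REMARK. The state in (a) converges to one optimal solution if that solution is unique, or if the hypotheses of Theorem 1(b) hold. Part (b) covers nonconvex quadratic programs with linear constraints. Indeed, the relative interior of each face of $\hat V$ contributes at most one stationary value.

## 6. DESIGN METHODOLOGY

### 6.1. Activation Function

**PROPOSITION 1.** *The realizations of Section 4 have the following properties.*

*(i) Let $F$ be admissible and onto, and let $\hat V$ be bounded. Suppose that $f+bp$ is bounded below for some $b\ge0$ with $bT(0)<1$. Then every solution of (4) extends to $[0,\infty)$ and has bounded net input.*

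*(ii) The activation (7) is admissible. If $\hat V\subset(0,1)^N$, then every solution extends to $[0,\infty)$ and has bounded net input.*

*(iii) Suppose that the iterates (8) stay in a bounded convex set on which $\nabla p+\vartheta\nabla f$ is $\Lambda$-Lipschitz for $0\le\vartheta\le T_0$. If $0<h\le\mu_0/(2\Lambda\lambda_0^2)$, their linear interpolation is a regular trajectory for the schedule $T=T_k$ on $[k,k+1)$.*

*Proof.* (i) Apply (6) to

$$\tilde f=f+bp-\inf(f+bp),\qquad\tilde T=\frac T{1-bT}.$$

Their driving force is $G/(1-bT)$, so $p+\tilde T\tilde f$ is nonincreasing. The state therefore stays in a sublevel set of $p$, which is compact because $p$ is convex with bounded zero set. The map $F$ is a strictly monotone, surjective local diffeomorphism. Its inverse is thus continuous, and $u$ is bounded.

(ii) Equation (7) reads $u_i=\log[v_i/(1-v_i)]+(Av)_i$. This map from the open cube is proper and has positive definite Jacobian $Q+A$, where $Q=\operatorname{diag}\{1/[v_i(1-v_i)]\}$. It is therefore a diffeomorphism onto $\mathbf R^N$, and its inverse is admissible. Solutions are global because $G$ is bounded on the cube.

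Since $G^\top\dot v\le-4|\dot v|^2$, inequality (6) shows that $\int|\dot v|^2<\infty$ and that $p(v)$ has a limit. For $z\in\hat V$, the relative entropy

$$\Delta=\sum_i\left[z_i\log\frac{z_i}{v_i}+(1-z_i)\log\frac{1-z_i}{1-v_i}\right]\ge0$$

satisfies, for some constant $C$,

$$\dot\Delta=-(v-z)^\top(G+A\dot v)\le-p(v)+C(T+|\dot v|).$$

Integrating over $[0,t]$ and dividing by $t$ shows that the limit of $p(v)$ is zero. The state approaches a compact subset of the open cube, so $u$ is bounded.

(iii) Let $G_k=G(k)$ and $d_k=v_{k+1}-v_k$. On $[k,k+1)$,

$$|G-G_k|\le\Lambda|d_k|\le|G_k|/2.$$

Hence $|d_k|\le2h\lambda_0|G|$, and

$$G^\top d_k\le-h\mu_0|G_k|^2+\Lambda|d_k|^2\le-\tfrac12h\mu_0|G_k|^2\le-\tfrac29h\mu_0|G|^2.$$

These are the inequalities (5). ■

For the penalty (2) and convex $f$, the lower bound required in (i) is automatic. Indeed, $\sqrt p$ is convex with bounded zero set, so $p$ grows at least quadratically at infinity, while $f$ has an affine minorant.

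### 6.2. Temperature Parameter

Theorem 3 classifies the three families of schedules proposed by Wang (1994). The power schedule $\beta(1+t)^{-\gamma}$ meets the condition exactly when $0<\gamma\le1$. Every logarithmic schedule meets it, and no exponential schedule does. Stepwise cooling with arbitrarily large ratios between successive temperatures is allowed, provided that the integral diverges. For (8), the condition is $\sum_kT_k=\infty$.

When a convex program has several solutions, Theorem 1(b) suggests choosing $1/2<\gamma\le1$. Its growth hypothesis holds for (2) whenever the constraints are linear, by the error bound of Hoffman (1952). Every regular trajectory then has finite length and an optimal steady state.

## 7. ILLUSTRATIVE EXAMPLES

EXAMPLE 1 (*integrable temperature*). Let $F$ be admissible and $\tau=\int_0^\infty T<\infty$. Let $e_1$ be the first coordinate vector, and choose $r>\max_{0\le s\le\tau}|F(-se_1)|$. Consider

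$$\min v_1\quad\text{subject to }|v|^2\le r^2,$$

with penalty (2). Then $u(t)=-(\int_0^tT)e_1$ solves (4), because its state stays inside the ball. The net input is bounded, and the steady state is an interior point, which is not optimal. This completes the proof of Theorem 3(c).

Along this trajectory $\nabla p=0$, so the threshold in eqn (29) of Wang (1994) is zero. Taking $F(u)=u$ and $T=e^{-t}$ therefore contradicts Theorem 3 of that paper as stated.

EXAMPLE 2 (*degenerate gain*). Positive semidefiniteness is insufficient. With $F(u)=(u_2,-u_1)$, $f=0$, and $p=|v|^2/2$, the state moves on a circle.

Boundedness of the net input cannot be omitted either, even when the range of $F$ contains $\hat V$. In $\mathbf R^3$, let

$$F(u)=\nabla\psi(u)+(u_2,-u_1,0),\qquad\psi(u)=\log\sum_{i=1}^3\cosh u_i.$$

The Hessian of $\psi$ is the covariance matrix of the distribution on $\{\pm e_i\}$ with weights proportional to $e^{\pm u_i}$. Hence $F$ is admissible. Moreover, $\|\nabla^2\psi\|=O(e^{-u_3})$ for $u_3\ge0$ and bounded $u_1,u_2$. Consider

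$$\min(-v_3)\quad\text{subject to }v_1^2+v_2^2-v_3\le0,\quad v_3=0,$$

with penalty (2) and any schedule. The only feasible point is $0=F(0)$.

Start from $u(0)=(3,0,\rho)$. As $\rho\to\infty$, the initial penalty tends to $32.5$. Since $|v_3|<1$, the quantities $u_1,u_2,G$ are bounded independently of $\rho$ as long as $5\le p\le40$. During that time,

$$\dot u_3=(v_1^2+v_2^2-v_3)-v_3+T\ge2.$$

The skew part of the Jacobian annihilates $\nabla f$ and contributes nothing to $\dot p$. Therefore

$$|\dot p|=|\nabla p^\top\nabla^2\psi\,G|\le Ce^{-\rho-2t},$$

with $C$ independent of $\rho$. For large $\rho$, the penalty stays in $[5,40]$ forever, so the state does not even approach feasibility.

EXAMPLE 3 (*reheating*). Monotonicity of $T$ cannot be removed from Theorem 3(a). Minimize $v_2$ subject to $v_1=0$ and $0\le v_2\le2$, using (2). Let $v=(x,1-x)$ with $x(0)=1/2$. For $k=2,3,\ldots$, let $x$ fall to $1/(2k)$ according to $\dot x=-x$, and then rise to $1/k$ according to $\dot x=x$. Set $T=x/2$ during falls and $T=2x$ during rises.

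Then $T\to0$ and $\int T\ge\sum_k1/k=\infty$. Since $G=(x,T)$,

$$G^\top\dot v\le-x^2/2\le-|G|^2/10,\qquad|\dot v|\le\sqrt2\,|G|.$$

Thus (5) holds, but the state converges to $(0,1)$, whereas the optimum is $(0,0)$.

## 8. CONCLUSIONS

For admissible activations, bounded net inputs, and nonincreasing temperatures tending to zero, divergence of $\int T$ is necessary and sufficient for the network to approach the optimal set of every convex program (1). The proof replaces a decreasing distance by a geometric estimate, and so also covers nonsymmetric and time-varying gains satisfying (5).

The results have three limits. They do not cover unbounded net inputs, which occur when a logistic state approaches a face of its cube. When the optimum is not unique, convergence to a single optimal point is proved only under Theorem 1(b). Finally, the constants in Lemma 1 deteriorate rapidly with $N$ and give no practical convergence rate.

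## APPENDIX

*Proof of Lemma 1.* We first prove a discrete version.

**Claim.** *For $N\ge0$ and $\varepsilon\in(0,1]$, there is $\eta=\eta_N(\varepsilon)\in(0,\varepsilon]$ with the following property. Suppose that $x_0,\ldots,x_m,n_1,\ldots,n_m\in\mathbf R^N$ satisfy $|x_i-x_{i-1}|\le1$, $|n_i|\le1$, and*

$$n_i^\top(x_j-x_i)\le\begin{cases}\eta(j-i),&j\ge i,\\ \eta m,&j<i.\end{cases} \tag{A1}$$

*Then*

$$\sum_{i=1}^mn_i^\top(x_{i-1}-x_i)\le\varepsilon m. \tag{A2}$$

The case $N=0$ is trivial. For $N\ge1$, assume the claim in dimension $N-1$ and put

$$\eta'=\eta_{N-1}(\varepsilon/4),\qquad\kappa=\frac{\eta'}{16(N+2)},\qquad c=\frac\kappa2\left(\frac{\kappa^3}{32}\right)^{N+1},\qquad\theta=\frac{\varepsilon c}{12},\qquad\eta=\kappa\theta.$$

*Lifting.* In $\mathbf R^{N+1}$, define

$$y_i=(x_i,\theta i),\qquad y_{m+1+i}=(x_i,2\theta m)\qquad(0\le i\le m),$$

and $\nu_i=(n_i,-\kappa)$. For $1\le i\le m$, we have $|\nu_i|\le2$ and $|y_i-y_{i-1}|\le2$. By (A1),

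$$\nu_i^\top(y_j-y_i)\le0\qquad(i\le j\le2m+1). \tag{A3}$$

Let $C_i$ be the convex hull of $\{y_j:j\ge i\}$. Let $W_i$ be the average of its support function over the ball of radius 2 about the origin. The numbers $W_i$ are nonincreasing. Every $y_j$ lies within $2\theta m$ of $C_m$, so

$$W_0-W_m\le4\theta m. \tag{A4}$$

*Blocks.* Call a radius $r>0$ *flat at $a$* if some convex combination of the unit vectors

$$\frac{y_j-y_a}{|y_j-y_a|},\qquad j>a,\quad|y_j-y_a|\ge r,$$

has norm at most $\kappa$. Starting from $a=0$, let $b$ be the largest integer in $[1,m-a]$ such that $b=1$ or $b/\kappa$ is flat at $a$. Form the block $\{a+1,\ldots,a+b\}$, and repeat from $a+b$ until $m$ is reached. Each block falls into one of two cases.

*Case 1: every $y_j$ with $a\le j\le a+b$ is within $\kappa b$ of $C_{a+b}$.* We show that the block contributes at most $\varepsilon b/2$ to (A2). For $i$ in the block, (A3) gives

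$$n_i^\top(x_j-x_i)\le\nu_i^\top(y_j-y_i)\le2\kappa b\qquad(a\le j\le i). \tag{A5}$$

This settles $b=1$, since $2\kappa\le\varepsilon/2$.

If $b\ge2$, then $b/\kappa$ is flat. By Carathéodory's theorem, there is a convex combination $\sum_k\omega_kz_k$ of at most $N+2$ of the defining unit vectors with norm at most $\kappa$. Arrange that $\omega_1\ge1/(N+2)$.

The points defining the $z_k$ have indices greater than $a+b$, because $b/\kappa>2b$. Thus (A3) and $|y_i-y_a|\le2b$ give $\nu_i^\top z_k\le4\kappa$ for every $i$ in the block. It follows that $\omega_1\nu_i^\top z_1\ge-6\kappa$, and hence

$$|\nu_i^\top z_1|\le6(N+2)\kappa.$$

Every $z_k$ has a nonnegative last coordinate. That of $z_1$ is therefore at most $(N+2)\kappa\le1/2$, so its first $N$ coordinates form a vector of norm at least $1/2$. Normalizing this vector gives a unit vector $e\in\mathbf R^N$ with

$$|n_i^\top e|\le\beta:=14(N+2)\kappa$$

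throughout the block.

Project the $x_j$ and $n_i$ onto $e^\perp$. Each product $n_i^\top(x_j-x_i)$ changes by at most $\beta|j-i|$. Since $\eta\le\kappa$ and $\beta+2\kappa\le\eta'$, inequalities (A1) and (A5) show that the projections of $x_a,\ldots,x_{a+b}$ and $n_{a+1},\ldots,n_{a+b}$ satisfy the hypotheses of the claim in dimension $N-1$. The original block thus contributes at most $(\varepsilon/4+\beta)b\le\varepsilon b/2$.

*Case 2: some $y_l$ with $a\le l\le a+b$ is farther than $\kappa b$ from $C_{a+b}$.* If this is the last block, then $b\le2\theta m/\kappa$.

Otherwise, $r=(b+1)/\kappa\le2b/\kappa$ is not flat at $a$. By separation, there is a unit vector $g_0$ such that

$$g_0^\top(y_j-y_a)\le-\kappa|y_j-y_a|$$

whenever $j>a$ and $|y_j-y_a|\ge r$. Any unit vector serves if there is no such $j$. For $j\ge a+b$, write $d_j=|y_j-y_l|$. Then

$$g_0^\top(y_j-y_l)\le-\kappa d_j+8b/\kappa.$$

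For $|y_j-y_a|\ge r$, this follows from $|y_l-y_a|\le2b$. For the remaining $j$, it follows from $d_j\le4b/\kappa$.

A second separation gives a unit vector $g_1$ with $g_1^\top(y_j-y_l)\le-\kappa b$ for all $j\ge a+b$. Consequently, every $g$ within distance $\kappa^3/16$ of $g_1+\kappa^2g_0/16$ satisfies

$$g^\top(y_j-y_l)\le-\kappa b/2\qquad(j\ge a+b).$$

These vectors occupy the fraction $(\kappa^3/32)^{N+1}$ of the ball of radius 2. Since $y_l\in C_a$ and $C_{a+b}\subset C_a$, we obtain

$$W_a-W_{a+b}\ge cb.$$

By (A4), the blocks of Case 2 contain at most

$$\frac{4\theta m}c+\frac{2\theta m}\kappa\le\frac{6\theta m}c=\frac{\varepsilon m}2$$

indices in total. Each index contributes at most 1 to (A2). Adding the contributions from Case 1 proves the claim.

*Passage to curves.* By replacing $w$ with $w+\zeta$ and finally letting $\zeta\downarrow0$, we may assume that $w$ is bounded away from zero. Taking $L(t_0,t)$ as the new time then makes $v$ a 1-Lipschitz curve on $[0,L]$ and leaves the integral in (10) unchanged.

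If $\delta\ge\eta L$, that integral is at most $L\le\delta/\eta$ in absolute value. Otherwise, put $h=L/(m+1)$. For all large $m$ and every $s\in[0,h)$, the vectors

$$x_i=v(s+ih)/h,\qquad n_i=n(s+ih)$$

satisfy (A1). Integrating (A2) over $s$ gives

$$\int_h^Ln(t)^\top\frac{v(t-h)-v(t)}h\,dt\le\varepsilon mh\le\varepsilon L.$$

Dominated convergence as $m\to\infty$ proves (10). ■

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $u,\ v$ | net input and activation state |
| $F,\ J$ | activation function and its Jacobian |
| $f,\ p$ | objective and penalty functions |
| $T$ | temperature |
| $G$ | driving force $\nabla p+T\nabla f$ |
| $\hat V,\ S,\ \Sigma$ | feasible, optimal, and stationary sets |
| $\mu,\ \lambda$ | gain bounds in (5) |
| $w,\ L$ | speed bound and its integral |
| $\Phi$ | times at which the penalty gradient dominates the temperature |
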